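# Minimax Regret for Restless Bandits with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in restless bandits with $n$ fully observed arms, each having $S$ states, $A$ actions and an unknown transition kernel. Regret is measured against the exact optimal policy over $K$ episodes of mean length $H$. Suppose one arm can be activated per step and $K$ is large. If all arms earn rewards and $H\gtrsim n\log S$, we show that the minimax regret is
$$\tilde\Theta\Big(nH\sqrt{\min\{n,S,H/n\}\,SAK}\Big).$$
If only the active arm earns and $H\gtrsim\min\{n,S\}+\log S$, it is $\tilde\Theta(H\sqrt{\min\{n,S\}\,nSAK})$. A shared activation budget can therefore force regret linear in $S$, although each arm alone can be learned at rate $\sqrt S$. The upper bound extends to any budget and to weakly coupled MDPs with state-independent constraints.

## 1 Introduction

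Restless bandits (Whittle, 1988) model the allocation of a scarce resource among processes that keep evolving whether or not they receive it. They are used in scheduling, maintenance and public health, where the dynamics usually have to be learned. The joint state space has size $S^n$, but the model has only $nS^2A$ parameters, and several algorithms attain regret polynomial in $n$ and $S$.

To our knowledge, the optimal polynomial has not been identified. If the arms did not compete, each could be learned separately, for a total regret of $\tilde O(nH\sqrt{SAK})$. Existing bounds for competing arms pay an additional $\sqrt S$, additional powers of $n$, or both. It has been unclear whether competition itself causes this loss. We show that it does, and we determine its size when one arm is activated per step.

Our contributions are the following.

- We prove a regret bound with leading term $\tilde O(H\sqrt{\Gamma nSAK})$, where $\Gamma=\min\{\rho n,\rho S,n+mH\}$. Here $m$ is the budget and $\rho$ bounds the total reward per step. When all arms earn, this is at least a factor $\sqrt n$ smaller than the factored-MDP bound of Chen et al. (2021).
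- We prove matching lower bounds, up to logarithms, for $m=1$ in both standard reward models. They hold for every $A\ge2$, including the usual case of one active and one passive action.
- We show that each arm contributes only $O(H^2)$ to the total variance of the optimal value, however the constraints couple the arms.

### 1.1 Related Work

**Learning restless bandits.** In the average-reward setting with $T$ steps, Akbarzadeh and Mahajan (2022) obtain Bayesian regret $\tilde O(n^2S\sqrt T)$ when all arms earn, and $\tilde O(mnS\sqrt T)$ when only active arms earn. Their benchmark is the Whittle index policy, and they assume ergodicity. A further Lipschitz assumption improves $n^2$ to $n^{1.5}$. Wang et al. (2023) give a bound linear in $S$ for a Lagrangian notion of regret. Wu et al. (2026) study the sample complexity of weakly coupled MDPs.

Our protocol of geometrically distributed episodes is that of Gast et al. (2022), who prove an $\Omega(\sqrt{nSHK})$ lower bound for rested arms. Restless bandits with hidden states (Ortner et al., 2012) are a different problem.

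**Factored MDPs.** The dynamics of a restless bandit are factored. Written in our parameters, the fixed-horizon bounds of Osband and Van Roy (2014) and Chen et al. (2021) read $\tilde O(\rho nH^{3/2}S\sqrt{AK})$ and $\tilde O(\rho nH\sqrt{SAK})$. In the second we count the logarithm of the joint state space as a factor $n$. The lower bounds of Tian et al. (2020) and Chen et al. (2021) grow only as $\sqrt S$.

**Techniques.** Lee and Jamieson (2026) prove a lower bound for delayed observations using actions whose values are $\ell_1$-norms, which are hard to estimate (Lepski et al., 1999; Cai and Low, 2011). We use that reduction, with different priors and with constructions in which the budget alone produces the norm. We also use their device of taking the better of two union bounds. Our bonus is the inverse-count bonus of Lee and Oh (2025). The marginal contributions in our variance bound are those of the dynamic pivot mechanism (Bergemann and Välimäki, 2010).

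## 2 Preliminaries

### 2.1 Notation

For a distribution $P$ and a function $f$, write $Pf$ for the mean and $\mathbb V(P,f)$ for the variance. The squared Hellinger distance is $D^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. It is subadditive over products, and $\|P-Q\|_1\le2D(P,Q)$.

If $f$ takes values in $[0,B]$, then
$$|(Q-P)f|\le2D(P,Q)\sqrt{\mathbb V(P,f)}+B\,D^2(P,Q).\tag{1}$$
To see this, center $f$ under $P$, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, and apply Cauchy–Schwarz.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2 Discounted Markov Decision Process

Fix $H\ge2$ and let $\beta=1-1/H$. At step $t=0,1,\dots$ the agent sees $x_t$, takes $a_t$, earns $r(x_t,a_t)$ and observes $x_{t+1}\sim P_{x_t,a_t}$. The episode then ends with probability $1/H$. Equivalently, an infinite trajectory is cut after an independent geometric number $T$ of steps.

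For any policy $\pi$, possibly randomized and history-dependent, define
$$J^\pi[f](x)=\mathbb E^\pi_x\sum_{t\ge0}\beta^tf(x_t,a_t).$$
For a stopping time $\tau$, the notation $J^\pi_\tau$ restricts the sum to $t<\tau$. Let $V^\pi=J^\pi[r]$, and let $\pi^*$ be a stationary deterministic optimal policy, with value $V^*$. The gap
$$g(x,a)=V^*(x)-r(x,a)-\beta P_{x,a}V^*$$
is nonnegative and satisfies $J^\pi[g]=V^*-V^\pi$.

## 3 Problem Setting

There are $n$ arms. Each has $S$ states and actions $\{0,\dots,A-1\}$, with $A\ge2$. Action $0$ is passive and the others are active. Arm $j$ has a known reward $r_j(s,a)\in[0,1]$ and an unknown kernel $P_j(s,a)$. For a joint state $x$ and joint action $a$,
$$r(x,a)=\sum_jr_j(x_j,a_j),\qquad P_{x,a}=\bigotimes_jP_j(x_j,a_j).$$
The states of all arms are observed.

In a restless bandit with budget $m$, the feasible set $\mathcal U$ consists of the joint actions with at most $m$ active arms. Our upper bound allows $\mathcal U$ to be any known nonempty subset of these. Following Akbarzadeh and Mahajan (2022), we consider two reward models.

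- **Model A.** Every arm can earn. We set $\rho=n$.
- **Model B.** Passive arms earn nothing. We set $\rho=m$.

In both cases $0\le V^\pi\le R:=\rho H$.

Episode $k$ starts from an arbitrary joint state $x^k$, which may depend on the past, and the learner follows a policy $\pi^k$. The expected regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V^*(x^k)-V^{\pi^k}(x^k)\big).$$

## 4 Algorithm

For a sufficiently small absolute constant $c_0$, define
$$\iota=\log(2nSAHK),\qquad\Gamma=\min\{\rho n,\ \rho S,\ n+mH\},\qquad\lambda=\min\Big\{\frac{c_0}{nHS\iota},\ \sqrt{\frac{nSA}{KH^2\Gamma}}\Big\}.$$

**Algorithm 1.** Before episode $k$:

1. For each $z=(j,s,a)$, let $N^k(z)$ be the number of earlier visits and $\hat P^k_j(s,a)$ the empirical next-state distribution. The latter is arbitrary if $N^k(z)=0$.
2. Set $\hat P^k_{x,a}=\bigotimes_j\hat P_j^k(x_j,a_j)$ and $\eta^k(x,a)=\sum_j1/\max\{1,N^k(j,x_j,a_j)\}$.
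3. Compute the fixed point of the contraction
$$V^k(x)=\min\Big\{R,\ \max_{a\in\mathcal U}\Big[r(x,a)+\frac{2\eta^k(x,a)}{\lambda}+\beta\hat P^k_{x,a}V^k\Big]\Big\}.$$
4. Follow a stationary deterministic policy $\pi^k$ that attains the inner maximum.

Step 3 takes time exponential in $n$. Our question is statistical, and optimal control of restless bandits is PSPACE-hard even with known kernels (Papadimitriou and Tsitsiklis, 1999).

## 5 Theoretical Guarantees

**Theorem 1.** On every instance, Algorithm 1 satisfies
$$\mathrm{Reg}(K)\le C\big(H\sqrt{\Gamma nSAK}\,\iota+n^2HS^2A\,\iota^2\big).$$

**Discussion of Theorem 1.** In Model A the leading term is
$$\tilde O\Big(nH\sqrt{\min\{n,\ S,\ 1+mH/n\}\,SAK}\Big).$$
The minimum is the overhead relative to learning $n$ separate MDPs. Each of its terms limits how far a policy can adapt to the estimation errors of one arm:

- The other arms store about $n$ bits.
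- A row of the arm's kernel has $S$ entries.
- The initial state and the actions of an episode supply about $n+mH$ bits, shared among $n$ arms.

For bounded $H$, the leading term is $\tilde O(n\sqrt{SAK})$ at every budget. No indexability or mixing assumption is used.

## 6 Regret Lower Bound

The next two theorems concern budget $m=1$, a fixed initial state and any $A\ge2$. They remain true if exactly one arm must be activated.

**Theorem 2 (Model A).** Let $n,S\ge C$ and $H\ge Cn\log S$. Put $\Gamma_A=\min\{n,S,H/n\}$ and suppose $K\ge C\Gamma_ASA$. For every algorithm there is an instance with
$$\mathrm{Reg}(K)\ge\frac{c\,nH\sqrt{\Gamma_ASAK}}{\log^2\Gamma_A}.$$

**Theorem 3 (Model B).** Let $n,S\ge C$ and $H\ge C\log S$. Put $\Gamma_B=\min\{n,S,H\}$ and suppose $K\ge C\Gamma_BnSA$. For every algorithm there is an instance with
$$\mathrm{Reg}(K)\ge\frac{c\,H\sqrt{\Gamma_BnSAK}}{\log^2\Gamma_B}.$$

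When $K\ge n^3S^3A$, the first term of Theorem 1 dominates up to a logarithm. This gives the minimax rates.

**Corollary 1.** Let $m=1$, $n,S\ge C$ and $K\ge n^3S^3A$.

- In Model A with $H\ge Cn\log S$, the minimax regret is $\tilde\Theta(nH\sqrt{\min\{n,S,H/n\}SAK})$.
- In Model B with $H\ge\min\{n,S\}+C\log S$, it is $\tilde\Theta(H\sqrt{\min\{n,S\}nSAK})$.

With $n\ge S$ and long episodes, these rates are $nHS\sqrt{AK}$ and $HS\sqrt{nAK}$.

Both lower bounds hide one good option among many poor ones. For $\theta\in[-1,1]^d$, define a distribution on $[d]\times\{\pm1\}$ by
$$p_\theta(i,b)=\frac{1+b\theta_i}{2d}.$$

**Proposition 1.** Let $d\ge1$, $M\ge C$ and $K\ge CdM$. There are priors $Q_0,Q_1$ on $[-\frac15,\frac15]^d$ and a number $\zeta$ with $c\sqrt{dM/K}/\log^2(2d)\le\zeta\le\frac15$ such that the following hold.

1. Under $Q_0$, almost surely $\|\theta\|_1\le0.01\zeta d$. Under $Q_1$, almost surely $|\theta_i|=\zeta$ for at least $0.99d$ indices.
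2. Choose $o^*\in[M]$ uniformly. Independently draw $\theta_{o^*}\sim Q_1$, and $\theta_o\sim Q_0$ for $o\ne o^*$. Any adaptive procedure that takes at most $K$ samples from $p_{\theta_1},\dots,p_{\theta_M}$ takes at most $K/1000$ of them from option $o^*$ in expectation.

The priors of Lee and Jamieson (2026) give an additive separation of the two norms. Here the norms differ by a large factor, so the good option is better on every set of at least $d/4$ coordinates. We need this because the learner controls which coordinates matter.

## 7 Proof Sketch

### 7.1 Upper Bound

Let $\Delta_j$ be the loss in optimal value when the rewards of arm $j$ are removed. It lies in $[0,H]$, and $V^*$ depends on $x_j$ only through $\Delta_j$. Its discounted expected decrease in one step is at most the reward of arm $j$ plus the gap. This bounds the variance contributed by arm $j$ under an optimal policy by $O(H^2)$.

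We then attach to each arm the confidence level at which Bernstein's inequality holds for its data. The data of different arms are independent, so a trajectory needs many bits of choice to make many of these levels large. This yields the term $n+mH$. Appendix A gives the proof.

### 7.2 Lower Bound

An arm called a *probe* draws a time slot $(i,b)$ from $p_\theta$, and it pays off only if it is activated in that slot. Beforehand, the agent has committed other arms so that only one of the slots $(i,+1)$ and $(i,-1)$ is usable. With the best commitments, the probe succeeds with probability $\frac12+\frac1{2d}\|\theta\|_1$. Choosing how to launch the probe thus amounts to comparing $\ell_1$-norms.

One probe per episode suffices in Model B (Appendix C). Model A needs $\Omega(n)$ probes per episode, each with fresh commitments, and it must be costly to avoid the commitments (Appendix B).

## 8 Conclusion

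We determined the minimax regret of restless bandits with one activation per step, up to logarithms, in the parameter ranges of Corollary 1. Theorem 1 holds for every budget, but we have not shown that its dependence on $m$ is optimal. Shorter horizons and the lower-order term also remain open.

## A Proof of Theorem 1

No constant $C$ below depends on $c_0$. We drop the arguments $(x,a)$ when they are clear.

### A.1 Marginal Contributions and Variance

We start with a standard total-variance inequality (compare Lemma 27 of Lee and Oh, 2025).

**Lemma 1.** For $f$ with values in $[0,B]$, any policy $\pi$ and any stopping time $\tau\le\infty$,
$$J_\tau^\pi[\mathbb V(P,f)]\le4B\,J^\pi_\tau[(f-\beta Pf)_+]+2B^2\,\mathbb E\beta^\tau .$$

*Proof.* We have
$$\beta\mathbb V(P,f)\le\beta Pf^2-(\beta Pf)^2\le(\beta Pf^2-f^2)+2B(f-\beta Pf)_+ .$$
Under $J^\pi_\tau$, the first bracket telescopes to at most $B^2\mathbb E\beta^\tau$. Finally, $\beta\ge\frac12$. ∎

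Let $V^{-j}$ be the optimal value when $r_j$ is replaced by zero, and put $\Delta_j=V^*-V^{-j}\in[0,H]$. The Bellman operator of the modified problem preserves the functions that do not depend on $x_j$. Hence $V^{-j}$ does not depend on $x_j$.

For $X'\sim P_{x,a}$, define
$$f_j^{x,a}(s)=\mathbb E\,V^*(s,X'_{-j}),\qquad v_j(x,a)=\mathbb V\big(P_j(x_j,a_j),f_j^{x,a}\big),$$
where $s$ occupies coordinate $j$. Up to an additive constant, $f_j^{x,a}(s)$ equals $\mathbb E\Delta_j(s,X'_{-j})$. Its range therefore has length at most $H$, and $v_j\le\mathbb V(P,\Delta_j)$.

**Lemma 2.** For every policy $\pi$, we have $J^\pi[v_j]\le4H\big(J^\pi[r_j]+J^\pi[g]\big)$.

*Proof.* Subtracting $V^{-j}-\beta PV^{-j}\ge r-r_j$ from $V^*-\beta PV^*=r+g$ gives $\Delta_j-\beta P\Delta_j\le r_j+g$. Apply Lemma 1 to $\Delta_j$ with $\tau=\infty$. ∎

### A.2 High-probability Events

For each $z=(j,s,a)$, draw in advance an independent infinite tape of samples from $P_z:=P_j(s,a)$. Successive visits to $z$ read successive entries. Let $\hat P_{z,N}$ be the empirical distribution of the first $N$ entries, and let $\bar N=\lceil K^2H\rceil$.

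With $z=(j,x_j,a_j)$, define $W_j(x,a)$ as the least $w\ge0$ such that
$$\big|(\hat P_{z,N}-P_z)f_j^{x,a}\big|\le\sqrt{\frac{2v_j(x,a)w}{N}}+\frac{Hw}{N}\qquad\text{for all }1\le N\le\bar N.\tag{2}$$
This variable depends only on the tapes of arm $j$. Bernstein's inequality gives
$$\Pr(W_j(x,a)>w)\le2\bar Ne^{-w}.\tag{3}$$
Below, $\mathbb E^\pi_x$ and $J^\pi$ integrate over a fresh trajectory with the tapes held fixed.

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-4/K$ on which:

1. The $K$ episodes contain at most $\bar N$ steps in total.
2. $D^2(\hat P_{z,N},P_z)\le CS\iota/N$ for all $z$ and $1\le N\le\bar N$.
3. $W_j(x,a)\le\bar W:=C\min\{n,S\}\iota$ for all $j,x,a$.
4. $\mathbb E_x^\pi\sum_j\max_{t<T}W_j(x_t,a_t)\le C(n+mH)\iota$ for all $x$ and all policies $\pi$.

*Proof.* Item 1 fails with probability at most $1/K$, by Markov's inequality.

By Bernstein's inequality, except with probability $1/K$, all $z$, $s'$ and $N\le\bar N$ satisfy
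$$|\hat P_{z,N}(s')-P_z(s')|\le C\sqrt{P_z(s')\iota/N}+C\iota/N.$$
Item 2 follows from $(\sqrt q-\sqrt p)^2\le\min\{|q-p|,(q-p)^2/p\}$.

Multiply the last display by $|f_j^{x,a}(s')-P_zf_j^{x,a}|$, sum over $s'$ and apply Cauchy–Schwarz. This gives $W_j\le CS\iota$. A union bound in (3) over at most $n(SA)^n$ triples gives $W_j\le Cn\iota$, except with probability $1/K$. Together these prove item 3.

For item 4 we use a change of measure, as in Russo and Zou (2016). Let $F=\sum_j\max_{t<T}W_j(x_t,a_t)$. By (3), $\mathbb Ee^{W_j(x,a)/2}\le3\bar N$. For a fixed trajectory the $n$ summands of $F$ are independent, so the expectation of $e^{F/2}$ over the tapes is at most $(3\bar NT)^n$. Moreover $\mathbb ET^n\le n!\,H^n$.

Let $\pi_0$ choose uniformly from $\mathcal U$ at each step. Markov's inequality and a union bound over the $S^n$ initial states show that, except with probability $1/K$,
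$$\log\mathbb E_x^{\pi_0}e^{F/2}\le Cn\iota\quad\text{for all }x.$$
The KL divergence of an episode under $\pi$ from an episode under $\pi_0$ is at most $H\log|\mathcal U|\le mH\log(nA)$. The Donsker–Varadhan inequality now gives $\mathbb E^\pi_xF/2\le mH\log(nA)+Cn\iota$ for every $\pi$. ∎

From now on we work on $\mathcal E$. Define the weighted variance $u=\sum_jv_jW_j$.

**Lemma 4.** There are numbers $B_0=CH^2\Gamma\iota$ and $\kappa=CnHS\iota$ such that every policy satisfies
$$J^\pi[u]\le B_0+\kappa J^\pi[g].$$

*Proof.* Lemma 2 and item 3 of Lemma 3 give
$$J^\pi[u]\le4\rho H^2\bar W+4nH\bar W J^\pi[g].$$
This covers the first two terms of $\Gamma$.

For the third, let $M_{j,t}=\max_{t'\le t}W_j(x_{t'},a_{t'})$ and $\delta_{j,t}=M_{j,t}-M_{j,t-1}$, with $M_{j,-1}=0$. Apply Lemma 2 conditionally on the history through $a_t$, and use $r_j\le1$:
$$\begin{aligned}
J^\pi[v_jW_j]&\le\mathbb E\sum_t\delta_{j,t}\sum_{t'\ge t}\beta^{t'}v_j(x_{t'},a_{t'})\\
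&\le\mathbb E\sum_t\delta_{j,t}\Big(4H^2\beta^t+4H\sum_{t'\ge t}\beta^{t'}g(x_{t'},a_{t'})\Big)\\
&\le4H^2\,\mathbb EM_{j,T-1}+4H\bar WJ^\pi[g].
\end{aligned}$$
Sum over $j$ and use item 4 of Lemma 3. ∎

Since $\Gamma\le nS$, a small enough $c_0$ ensures that
$$\lambda B_0\le H,\qquad\lambda\kappa\le\tfrac14,\qquad CnHS\iota\le\frac1{2\lambda},\tag{4}$$
where the last inequality holds for each constant $C$ to which we apply it.

**Lemma 5.** For all $k,x,a$,
$$D^2(\hat P^k,P)\le CS\iota\,\eta^k\qquad\text{and}\qquad|(\hat P^k-P)V^*|\le\lambda u+\eta^k/\lambda.$$

*Proof.* The first claim follows from subadditivity and item 2 of Lemma 3. For an unvisited pair we use $D^2\le2$.

For the second, write $\hat P_j$ and $P_j$ for the factors at $(x,a)$, and let $e_j=\|\hat P_j-P_j\|_1$. Replacing the factors one at a time gives
$$(\hat P^k-P)V^*=\sum_j(\hat P_j-P_j)f_j^{x,a}+\sum_j\mu_jV^*,$$
where
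$$\mu_j=\Big(\bigotimes_{i<j}\hat P_i-\bigotimes_{i<j}P_i\Big)\otimes(\hat P_j-P_j)\otimes\bigotimes_{i>j}P_i .$$
Since $\mu_jV^{-j}=0$, we have $|\mu_jV^*|=|\mu_j\Delta_j|\le He_j\sum_{i<j}e_i$. The second sum is therefore at most $nH\sum_je_j^2\le CnHS\iota\,\eta^k$ in absolute value.

By (2) and the AM–GM inequality, a term of the first sum with count $N\ge1$ has absolute value at most
$$\lambda v_jW_j+\frac1{2\lambda N}+\frac{CHS\iota}N.$$
A term with count zero has absolute value at most $H$. Now use (4). ∎

### A.3 Quasi-optimism

**Lemma 6.** For all $k$, we have $V^k\ge V^*-2\lambda B_0$.

*Proof.* Throughout, $a=\pi^*(x)$. Let $G=J^{\pi^*}[u]$. Then $G=u+\beta PG$, and Lemma 4 gives $0\le G\le B_0$.

On $[0,B_0]$, the function $\phi(y)=3y-y^2/B_0$ is concave, has slope in $[1,3]$, and increases from $0$ to $2B_0$. Hence
$$\phi(G)\ge u+\phi(\beta PG)\ge u+\beta\phi(PG)=u+\beta P\phi(G)+\beta\mathbb V(P,G)/B_0.$$
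Write $D=D(\hat P^k,P)$. By (1),
$$(\hat P^k-P)\phi(G)\le6D\sqrt{\mathbb V(P,G)}+2B_0D^2\le\mathbb V(P,G)/B_0+11B_0D^2.$$
By Lemma 5 and (4), $11\lambda B_0D^2\le\eta^k/\lambda$. So $\Phi=\lambda\phi(G)$, which lies in $[0,2\lambda B_0]$, satisfies
$$\Phi\ge\beta\hat P^k\Phi+\lambda u-\eta^k/\lambda.$$

At any state with $V^k<V^*$, the clipping at $R$ is inactive. There Lemma 5 gives
$$V^*-V^k\le\beta\hat P^k(V^*-V^k)+\lambda u-\eta^k/\lambda.$$
Suppose $\xi=\max_x(V^*-V^k-\Phi)(x)$ were positive. Subtracting the last two displays at a maximizer would give $\xi\le\beta\xi$, a contradiction. ∎

### A.4 Bounding Cumulative Regret

Fix $k$ and write $J=J^{\pi^k}$, evaluated at $x^k$. Let $\tau$ be the first step at which the number of visits to some $z$ in the current episode, including that step, exceeds $N^k(z)$. Let $p_k=\mathbb E^{\pi^k}_{x^k}\beta^\tau$ be the probability that the episode reaches this step.

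Put $Y=V^k-V^*+2\lambda B_0$. By Lemma 6 and (4), $Y$ lies in $[0,B]$ with $B=3R$. At $a=\pi^k(x)$, the definition of $V^k$ gives
$$Y-\beta PY+g\le\frac{2\eta^k}\lambda+|(\hat P^k-P)V^*|+|(\hat P^k-P)Y|+\frac{2\lambda B_0}H.$$
By (1), Lemma 5 and (4),
$$|(\hat P^k-P)Y|\le\frac{\mathbb V(P,Y)}{8B}+9BD^2(\hat P^k,P)\le\frac{\mathbb V(P,Y)}{8B}+\frac{\eta^k}\lambda.$$
With $\sigma=4\eta^k/\lambda+\lambda u+2\lambda B_0/H$, we obtain
$$Y-\beta PY+g\le\sigma+\frac{\mathbb V(P,Y)}{8B}.\tag{5}$$

Since $g\ge0$, the right side of (5) also bounds $(Y-\beta PY)_+$. Inserting it into Lemma 1 and rearranging gives
$$J_\tau[\mathbb V(P,Y)]\le8BJ_\tau[\sigma]+4B^2p_k.$$
Now apply $J_\tau$ to (5). We have $J_\tau[Y-\beta PY]\ge-Bp_k$ and $J[g]\le J_\tau[g]+Rp_k$. It follows that $J[g]\le2J_\tau[\sigma]+6Rp_k$. By Lemma 4 and $\lambda\kappa\le\frac14$,
$$V^*(x^k)-V^{\pi^k}(x^k)\le\frac{16}\lambda J_\tau[\eta^k]+12\lambda B_0+12Rp_k.\tag{6}$$

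The right side of (6) is nonnegative, so we may bound its expectation without restricting to $\mathcal E$. The quantities $J_\tau[\eta^k]$ and $p_k$ are conditional expectations of their realized counterparts in episode $k$. Let $T_{\rm tot}$ be the total number of steps.

- Before $\tau$, the running count of each visited $z$ is at most $2N^k(z)$. The realized values of $\eta^k$ before $\tau$, summed over all episodes, are therefore at most $2nSA(1+\log T_{\rm tot})$.
- An episode that reaches $\tau$ at least doubles $1+N^k(z)$ for some $z$. There are at most $nSA\log_2(1+T_{\rm tot})$ such episodes.

Since $\mathbb ET_{\rm tot}=KH$, Jensen's inequality bounds both expectations by $CnSA\iota$. The complement of $\mathcal E$ contributes at most $4R$. Hence
$$\mathrm{Reg}(K)\le C\Big(\frac{nSA\iota}\lambda+\lambda KH^2\Gamma\iota+RnSA\iota\Big).$$
Substituting $\lambda$ proves Theorem 1. ∎

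## B Proof of Theorem 2

### B.1 Construction of Hard Instances

Set
$$d=\lfloor\Gamma_A/40\rfloor,\qquad h=\lfloor\log_2(S/4)\rfloor,\qquad L=4d+h+2,\qquad n_0=d\lceil n/(4d)\rceil.$$
The assumptions give $L\le H/n$ and $n/4\le n_0<n/2$. Further, let
$$\gamma=\beta^L\ge0.99,\qquad \bar T=\frac1{1-\gamma}\ge n,\qquad p=\frac{n_0}{100\bar T}\le1.$$

Time is divided into rounds with phases $0,\dots,L-1$. The last $2d$ phases are *slots*. For $i\in[d]$, slot $(i,+1)$ is phase $2d+h+2i$, and slot $(i,-1)$ is the following phase.

There are $n_0$ *probes* and $n_0$ *blockers*, with $n_0/d$ blockers of each type $i\in[d]$. The remaining arms, of which there is at least one, never earn. All probes and blockers start idle at phase $0$. An activation has no effect unless stated below.

**Blockers.** A blocker earns $1/2$ per step until it is promoted or destroyed. After promotion it earns $1$ forever, and after destruction it earns $0$ forever.

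1. An idle blocker of type $i$ is selected if it is activated at phase $2i-2$.
2. At phase $2i-1$, the selected blocker *books* slot $(i,+1)$ if it is active, and slot $(i,-1)$ if it is passive.
3. It is destroyed unless it is activated in its slot. If it is activated there, then at the end of the round it is promoted with probability $p/(2d)$ and otherwise becomes idle.

**Probes.** A probe earns nothing until it succeeds.

1. An idle probe is launched if it is activated at phase $2d$.
2. Its next $h$ actions, active or passive, lead down a binary tree, as in Domingues et al. (2021). The leaf and the action taken there form an *option* $o$. There are $M=2^hA\ge SA/8$ options.
3. On taking option $o$, probe $j$ becomes idle with probability $1-p$. Otherwise it *lands* on a slot $(i,b)\sim p_{\theta_{j,o}}$.
4. A landed probe dies unless it is activated in its slot. If it is activated there, it succeeds and earns $1/4$ per step forever, starting just after slot $(i,-1)$.

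Discounted to the start of the round, a success in either slot of pair $i$ is worth the same amount $\Lambda_i\in[\gamma H/4,H/4]$.

These are time-homogeneous arms with at most $S$ states. A blocker stores the phase and one of five statuses, so $5L+2$ states suffice. A probe needs $L$ idle states, fewer than $2^{h+1}$ tree states, at most $4d$ states for a countdown and the sign $b$, and three more. Both totals are at most $S$ for $S\ge C$, and we pad with unreachable states.

For each probe independently, draw the vectors $(\theta_{j,o})_o$ as in Proposition 1. Call its distinguished option *good* and the others *poor*.

### B.2 The Cost of a Poor Option

Each round has at most one booking of each type and at most one launch. Let $I$ be the set of booked types, with booked slots $(i,b_i)$. Call the round *crowded* if a probe is launched and $|I|\ge d/4$.

For a policy $\pi$, let $Z^\pi$ be the expected number of landings in crowded rounds during one episode. Let $Z^\pi_{\rm poor}$ count only those that use a poor option. Values below are taken at the initial state.

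**Lemma 7.** $V^*-V^\pi\ge\frac{H\zeta}{40}Z^\pi_{\rm poor}$.

*Proof.* During the slots, it is optimal to serve the booked blocker, and to serve the landed probe if its slot is free. Indeed, a served blocker can earn at least $1/2$ per step forever without further activations. A served probe earns at most $1/4$ per step and has no further effect.

Call the first $2d+h+2$ actions of a round its *plan*. Suppose a plan starts from state $x$ and launches probe $j$ with option $o$. Under optimal continuation, every booked blocker is served. The probe lands with probability $p$ regardless of $o$, and it is never idle again after landing. So the signs $b_i$ and the option $o$ affect the value only through this probe's earnings. The value of the plan under optimal continuation is therefore
$$F(x,I,j)-\frac p{2d}\sum_{i\in I}\Lambda_ib_i\,\theta_{j,o,i},$$
where $F$ does not depend on the signs or on $o$.

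Suppose the round is crowded and $o$ is poor. Compare with the plan that keeps $I$ and $j$, uses the good option $o^*$, and sets $b_i=-\mathrm{sign}(\theta_{j,o^*,i})$. By item 1 of Proposition 1, the improvement is at least
$$\frac p{2d}\cdot\frac H4\,\big(0.24\gamma-0.01\big)\zeta d\ \ge\ \frac{pH\zeta}{40}.$$

All transitions before the last step of a plan are deterministic. Hence, in such a round $\ell\in\{0,1,\dots\}$, the discounted gaps along the plan sum to at least $\gamma^\ell pH\zeta/40$. Given the plan, the probability that the probe lands before the episode ends is at most $\gamma^\ell p$. Summing over rounds proves the lemma. ∎

### B.3 Crowded Rounds Cannot Be Avoided

**Lemma 8.** $Z^\pi\ge0.003\,n_0-\frac4H(V^*-V^\pi)$.

*Proof.* Measure gains relative to leaving all arms idle, and put $w=pH/4$.

*Any policy.* In a given round, let $e=|I|/d$ and let $\chi$ indicate a launch. Promotions gain at most $we$ in expectation. A landing hits a booked slot with probability at least $0.4e$. In that case, serving the probe loses more through the blocker than it gains. So the expected gain of the round is at most
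$$w\big(e+\chi(1-0.4e)\big)\le w(1+0.6e\chi)\le w\big(1.15+0.6\cdot\mathbf 1\{\text{crowded}\}\big).$$
Since $Z^\pi\ge\gamma p\,\mathbb E\sum_\ell\gamma^\ell\mathbf 1\{\text{round }\ell\text{ is crowded}\}$, the total gain is at most $1.15\,w\bar T+HZ^\pi/4$.

*A benchmark.* In each round, book every type that has an idle blocker, with a uniformly random sign, and launch a probe if one is idle. Serve the slots as in Lemma 7. A landing finds its slot free with probability at least $1/2$.

By Markov's inequality, the probes are exhausted before round $\ell$ with probability at most $\ell p/n_0$. The same bound holds for each blocker type. The benchmark therefore gains at least
$$1.5\,w\gamma\sum_\ell\gamma^\ell\Big(1-\frac{\ell p}{n_0}\Big)\ge1.5\,w\gamma\Big(\bar T-\frac{\bar T^2p}{n_0}\Big)\ge1.45\,w\bar T.$$

Subtracting gives $V^*-V^\pi\ge0.3\,w\bar T-HZ^\pi/4$. Finally, $w\bar T=n_0H/400$. ∎

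### B.4 Completing the Proof

Let $\mathcal R$ be the regret averaged over the prior. The learner observes samples from a probe's distributions $p_{\theta_{j,o}}$ only when that probe lands, which happens at most once per episode.

Apply item 2 of Proposition 1 to each probe, treating the other arms as independent randomness of the procedure. The expected number of landings with good options is then at most $n_0K/1000$. Summing Lemmas 7 and 8 over episodes gives
$$\mathcal R\ge\frac{H\zeta}{40}\Big(0.002\,n_0K-\frac{4\mathcal R}H\Big).$$
Since $\zeta\le\frac15$, it follows that
$$\mathcal R\ge c\,nHK\zeta\ge\frac{c\,nH\sqrt{dSAK}}{\log^2(2d)}.$$
Some instance has regret at least this average. ∎

## C Proof of Theorem 3

### C.1 Construction of Hard Instances

Let $d=\lfloor\Gamma_B/40\rfloor\ge2$, $h=\lfloor\log_2(S/4)\rfloor$ and $t_0=3d+h+2$. Then $t_0\le H/2$, so $\beta^{t_0}\ge\frac12$. The last $2d$ steps before $t_0$ are slots, labeled by $[d]\times\{\pm1\}$.

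There is one *helper* for each label $(i,b)$, and there are $\lfloor n/2\rfloor$ probes. The other arms never earn.

**Helpers.** Helper $(i,b)$ dies unless it is activated at step $i-1$ and in every slot other than $(i,b)$. From time $t_0$ on, a surviving helper pays $1$ per activation, and it dies with probability $1/H$ after each activation.

**Probes.** A probe dies unless it is activated at step $d$. It then descends a tree of depth $h$ and takes an option $o$, as in Appendix B. It always lands, on a slot drawn from $p_{\theta_{j,o}}$. It dies unless it is activated in that slot, and otherwise pays $1/4$ per activation from then on.

All other rewards are zero. Each arm needs at most $S$ states, including its clock or countdown. Apply Proposition 1 once, to all $M=\lfloor n/2\rfloor2^hA\ge c\,nSA$ pairs $(j,o)$, so that exactly one pair is good.

### C.2 Bounding the Regret

At most one helper of each pair $(i,\pm1)$ survives the first $d$ steps, and at most one probe is launched. At most one helper survives the slots, because any two helpers require a common slot.

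Say there is a *match* if the probe lands on the label of a helper that survived the first $d$ steps. A helper and the probe can both reach time $t_0$ exactly when there is a match.

At time $t_0$, a helper alone is worth $U_1=1/(1-\beta^2)=H/(1+\beta)$. With the probe as well, the value is $U_2=\frac34U_1+\frac H4$, attained by playing the helper until it dies and then the probe. Thus $U_2-U_1\ge H/12$.

If a helper survives, no reward is collected before $t_0$. If none survives, the total discounted reward is at most $H/4\le\beta^{t_0}U_1$. Every policy therefore satisfies
$$V^\pi\le\beta^{t_0}\big(U_1+(U_2-U_1)\Pr{}^\pi(\text{match})\big),$$
where the probability refers to the uncut trajectory. Equality is attainable whenever some helper survives the first $d$ steps.

For the pair $(j,o)$, the largest possible match probability is $\frac12+\frac1{2d}\|\theta_{j,o}\|_1$. By item 1 of Proposition 1, the good pair exceeds every other choice by at least $0.49\zeta$. Hence
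$$V^*-V^\pi\ge\frac{H\zeta}{50}\big(1-\Pr{}^\pi(\text{the good pair is chosen})\big).$$

An episode reaches the landing step with probability at least $\frac12$. By item 2 of Proposition 1, the probabilities of choosing the good pair sum over episodes to at most $K/500$, on average over the prior. The average regret is therefore at least
$$cHK\zeta\ge\frac{cH\sqrt{d\,nSAK}}{\log^2(2d)}.\qquad∎$$

## D Proof of Proposition 1

Set
$$\delta=10^{-6},\quad q=\lceil\log_2(d/\delta)\rceil,\quad\omega=\delta/q^2,\quad N=\lceil10^4K/M\rceil,\quad\varepsilon=\sqrt{d/N},\quad\zeta=\varepsilon\omega.$$
The assumptions give $\varepsilon\le\frac15$ and the claimed bounds on $\zeta$.

**Moment matching.** Let $f$ be a polynomial of degree at most $q$. Markov's inequality for polynomials states that $\|f'\|_\infty\le2q^2\|f\|_\infty$ on $[0,1]$. So the functional $f\mapsto f(\omega^2)-f(0)$ has norm at most $2q^2\omega^2$.

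By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\mu_+-\mu_-$ on $[0,1]$ of total variation at most $2q^2\omega^2$. It vanishes on constants, so $\mu_+$ and $\mu_-$ have a common mass $\alpha\le q^2\omega^2=\delta\omega$.

Let $\mathbb 1_y$ denote the point mass at $y$. The probability measures
$$\frac{\mathbb 1_0+\mu_+}{1+\alpha}\qquad\text{and}\qquad\frac{\mathbb 1_{\omega^2}+\mu_-}{1+\alpha}$$
share their first $q$ moments. Let $\nu_0$ and $\nu_1$ be the laws of $\pm\varepsilon\sqrt Y$, where the sign is uniform and $Y$ has the first or the second law. Then:

- The moments of $\nu_0$ and $\nu_1$ agree through order $2q$, and their $l$-th moments differ by at most $\varepsilon^l$.
- $\mathbb E_{\nu_0}|\theta|\le\delta\zeta$.
- $\nu_1(|\theta|\ne\zeta)\le\delta$.

**Indistinguishability.** Compare the laws of $N$ samples from $p_\theta$ under $\theta\sim\nu_0^{\otimes d}$ and under $\theta\sim\nu_1^{\otimes d}$. The indices of the samples have the same law in both cases. Given the indices, the signs belonging to different coordinates are independent.

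If a coordinate is sampled $k$ times, its signs have density $\mathbb E\prod_{t\le k}(1+b_t\theta)$ relative to the uniform law on $\{\pm1\}^k$. By orthonormality of the characters, the squared $L^2$ distance between the two densities is at most $\sum_{l>2q}\binom kl\varepsilon^{2l}$.

For $k\sim\mathrm{Bin}(N,1/d)$, we have $\mathbb E\binom kl\le(N/d)^l/l!$. Summing over coordinates and using Jensen's inequality, the total variation distance is at most
$$\frac d2\Big(\sum_{l>2q}\frac1{l!}\Big)^{1/2}\le d\,2^{-q}\le\delta.$$

**Conditioning.** Let $Q_0$ and $Q_1$ be $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$ conditioned on the respective properties in item 1. By Markov's inequality, each property fails with probability at most $100\delta=10^{-4}$. So item 1 holds, and the laws of $N$ samples under $Q_0$ and $Q_1$ are within $3\cdot10^{-4}$ in total variation.

**Adaptive sampling.** Give each option a tape of samples, and let $E_o$ be the event that option $o$ is sampled at least $N$ times. If all options are drawn from $Q_0$, then $\sum_o\Pr(E_o)\le K/N\le10^{-4}M$.

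The event $E_o$ is determined by the first $N$ entries of tape $o$ and by variables independent of that tape. Changing the prior of option $o$ to $Q_1$ therefore changes $\Pr(E_o)$ by at most $3\cdot10^{-4}$. Averaging over $o^*$ gives $\Pr(E_{o^*})\le4\cdot10^{-4}$.

The expected number of samples from $o^*$ is thus at most $N+4\cdot10^{-4}K$. This is at most $K/1000$ when $M\ge C$. ∎
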